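# When More Tasks Can Replace More Rollouts in pass@k Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, success counts from $n$ rollouts on each of $N$ tasks support consistent estimation of pass@$k$ only for $k=o(n\min\{n,\log N\})$. Evaluators, however, also see the tasks and can predict their difficulty. We determine what a difficulty predictor is worth when the confidence interval must remain valid even if the predictor is wrong.

Let $\mu$ be the law of the predictor's multiplicative error, and let $k=nN^\gamma$ with $1/(2\gamma)$ not an integer. The optimal worst-case interval length converges to the Christoffel function of $\mu$ at zero, of order $\min\{\lfloor n/2\rfloor,\lfloor 1/(2\gamma)\rfloor\}$. One explicit interval, valid in finite samples, attains this limit for every $\mu$.

We also obtain sharp extrapolation horizons. An exact predictor reaches $n\sqrt N$, with as few as two rollouts. A moment-determinate error of infinite support reaches $nN^{o(1)}$, however slowly $n$ grows. Gaussian error in the log-odds, of any positive variance, leaves the count-only horizon unchanged. We characterize all error laws with this last property.

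## 1 Introduction

Forecasts of language-model coverage now extend well past the number of attempts actually sampled (Brown et al., 2024; Schaeffer et al., 2025; Kazdan et al., 2025). Singh and Singh (2026) show that $n$ rollouts per task reveal only $n$ moments of the law of task success probabilities. They conclude that, for pooled counts, extra tasks cannot stand in for extra rollouts. Zhang, Wen and Chen (2026) make the obstruction quantitative: depth must exceed $\sqrt k$, and the number of tasks must be exponential in $k/n$.

Both results use only the success counts. An evaluator also has the prompt, the results of other models, and often a learned difficulty score. A forecast that trusts such a score is again conditional on a model. The question is whether an *untrusted* score can move the nonparametric boundary itself. We show that it can, and by how much.

**Contributions.**

1. We find the exact limiting length of the shortest valid interval for every error law. It is a staircase in $\log N/\log(k/n)$, and its steps are Christoffel functions (Theorem 1).
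2. We give necessary and sufficient conditions for vanishing length in three classes of error laws. We also identify exactly which error laws improve on the count-only horizon (Theorem 2).
3. We construct a finite-sample certificate. If the predictor is accurate within a constant factor, the depth it needs does not depend on $k$, and the number of tasks is polynomial in $k$. Its simplest version has a matching finite-sample lower bound (Theorems 3 and 4).
4. We solve the case of Gaussian log-odds error in closed form (Theorem 5).

## 2 Setting and closest prior work

Task $i$ has a success probability $p_i\in[0,1]$ and a score $S_i\in(0,\infty)$, read as its predicted odds of success. We observe the scores and the outcomes in the model

$$
(S_i,p_i)\overset{\rm iid}{\sim}P,\qquad Y_{i1},\dots,Y_{in}\mid S_i,p_i\overset{\rm iid}{\sim}\mathrm{Bernoulli}(p_i),\qquad i\le N.
$$

The target is $R_P(k)=\mathbb E(1-p)^k=1-\text{pass@}k$. Throughout, $k>n$, $N\ge3$, and $0<\delta\le0.1$ is fixed. An interval $\widehat I$ is **valid** if it contains $R_P(k)$ with probability at least $1-\delta$ under *every* $P$.

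**Predictor quality affects only length.** The prediction error is

$$
W=\frac{p}{(1-p)S}.
$$

For a law $\mu$ on $(0,\infty)$, let $\mathcal P(\mu)$ contain all $P$ under which $W\sim\mu$. The distribution of difficulty is otherwise unrestricted, and $W$ may depend on $S$ in any way. Define the optimal worst-case median length

$$
\Delta(\mu)=\inf\Bigl\{\ell:\text{ some valid }\widehat I\text{ has }\Pr\nolimits_P(|\widehat I|\le \ell)\ge\tfrac12\text{ for all }P\in\mathcal P(\mu)\Bigr\}.
$$

All limits keep $\mu$ fixed and follow a sequence of designs with $N\to\infty$ and $k/n\to\infty$. We write

$$
H=n\min\{n,\log N\}.
$$

**Relation to earlier results.** The best known count-only result is Theorem 4 of Zhang, Wen and Chen (2026). It states that minimax absolute error tends to zero if and only if $k/H\to0$, and tends to $1/2$ if $k/H\to\infty$. The logarithmic scale goes back to unseen-species prediction (Orlitsky et al., 2016). Ye (2026) constructs finite-sample regions from counts on a fixed benchmark.

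Keeping coverage under an arbitrary predictor is the principle of prediction-powered inference (Angelopoulos et al., 2023). Barber (2020) shows that one label per unit does not permit short distribution-free intervals for a conditional probability. Lee et al. (2023) and Johnson et al. (2024) escape that result with repeated labels, and Ahdritz et al. (2025) use several labels to calibrate higher moments. Our statistic extends the product of two residuals used by Johnson et al. Those papers do not study extrapolation horizons, where the relevant probabilities are far below $1/n$.

Our upper bound uses the interpolating polynomials dual to the classical principal representations (Krein and Nudelman, 1977). Harris (1959) already applied such moment bounds to unseen species. Our lower bounds use the standard method of moment matching; see Wu and Yang (2020).

## 3 The exchange law between tasks and rollouts

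The Christoffel function of $\mu$ at zero is

$$
\lambda_r(\mu)=\inf\Bigl\{\int q^2\,d\mu:\ \deg q\le r,\ q(0)=1\Bigr\},\qquad \lambda_\infty=\lim_{r\to\infty}\lambda_r .
$$

Thus $\lambda_0=1$, and $\lambda_1=\operatorname{Var}W/\mathbb EW^2$ when the variance is finite. Rescaling $W$ changes none of these numbers.

**Theorem 1 (Exchange law).** *Fix any $\mu$ and an integer $r\ge0$. Suppose that $n\ge2r$ and $N(n/k)^{2r}\to\infty$. Suppose also that either $n\le2r+1$ or $N(n/k)^{2r+2}\to0$. Then*

$$
\Delta(\mu)\longrightarrow\lambda_r(\mu).
$$

*A single valid interval, depending on neither $\mu$ nor $r$, attains all these limits.*

For example, let $k=nN^{\gamma+o(1)}$, where $\gamma>0$ and $1/(2\gamma)$ is not an integer. If $n$ is constant or tends to infinity, the theorem applies with

$$
r=\min\bigl\{\lfloor n/2\rfloor,\ \lfloor 1/(2\gamma)\rfloor\bigr\}.
$$

**Proof sketch.** The tasks that matter have $p$ of order $1/k$. Their $j$th moment is seen through tasks with $j$ successes, of which there are about $N(n/k)^j$. In pooled counts, easier tasks mask this signal. The score lets us treat each task on its own scale, so the first $2r$ moments become usable. These moments still allow a fraction $\lambda_r$ of the tasks to be unsolvable, and a polynomial bracket shows that they allow no larger ambiguity. Appendices A.1 and A.2 give the proof.

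### 3.1 Three sharp horizons

A law $\mu$ is **determinate** if its moments are finite and no other law on $[0,\infty)$ shares them. Call $\mu$ **rigid** if no other law on $[0,\infty)$ has the same function

$$
\varphi_\mu(t)=\int\cos(t\sqrt w)\,d\mu(w)
$$

on any neighborhood of zero. This is uniqueness in Krein's (1940) extension problem for positive definite functions.

**Theorem 2 (Horizons).**

*(a) If $\mu$ has exactly $r$ support points, then $\Delta(\mu)\to0$ if and only if $n\ge2r$ eventually and $k=o(nN^{1/(2r)})$.*

*(b) If $\mu$ is determinate and has infinite support, then $\Delta(\mu)\to0$ if and only if*

$$
n\to\infty\quad\text{and}\quad\log(k/n)=o(\log N). \tag{1}
$$

*Condition (1) is necessary for every law of infinite support. It is sufficient only for determinate laws.*

*(c) If $\mu$ is not rigid, then $\Delta(\mu)\to0$ if and only if $k=o(H)$, just as without a predictor. If $\mu$ is rigid, then $\Delta(\mu)\to0$ whenever $k=O(H)$.*

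Hardy's condition, $\mathbb Ee^{c\sqrt W}<\infty$ for some $c>0$, implies determinacy (see Lin, 2017). In the other direction, $\mu$ is not rigid if $\sqrt W$ has a density $f$ satisfying Krein's condition

$$
\int_0^\infty\frac{\log f(u)}{1+u^2}\,du>-\infty \tag{2}
$$

(Appendix A.4). These tests give the following examples.

| Prediction error $W$ | Condition for vanishing length |
|---|---|
| Constant | $n\ge2$ and $k=o(n\sqrt N)$ |
| Two values | $n\ge4$ and $k=o(nN^{1/4})$ |
| Bounded with infinite support; gamma; Weibull of shape $\ge1/2$ | $n\to\infty$ and $k=nN^{o(1)}$ |
| Lognormal; log-logistic; Weibull of shape $<1/2$ | $k=o(H)$ |
| No predictor (Zhang et al., 2026) | $k=o(H)$ |

## 4 A finite-sample certificate

Choose $w_1,\dots,w_r>0$ with $2\le2r\le n$, and put $q(w)=\prod_{i\le r}(1-w/w_i)$. Set

$$
h=\lfloor n/(2r)\rfloor,\qquad \kappa=k/h,\qquad f(z)=(1-z)^\kappa .
$$

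Split a task's rollouts into $2r$ blocks of size $h$, discarding any remainder. Let $A_i$ indicate that block $i$ contains a success. Use the task's score to define the nodes

$$
x_{2i-1}=x_{2i}=1-(1+Sw_i)^{-h}\quad(i\le r),\qquad x_{2r+1}=0 .
$$

With the divided differences $c_j=(-1)^jf[x_1,\dots,x_{j+1}]$, compute

$$
g^-=\sum_{j=0}^{2r-1}c_j\prod_{i\le j}(x_i-A_i),\qquad
g^+=\sum_{j=0}^{2r}c_j\prod_{i\le j}(x_i-A_i).
$$

Let $\bar g^\pm$ and $V^\pm$ be the sample means and unbiased sample variances across tasks. Put $\Lambda=(2ek/n)^{2r}$ and $L=\log(4/\delta)$. The certificate is

$$
\widehat I_q=[\bar g^--e^-,\ \bar g^++e^+]\cap[0,1],\qquad
e^\pm=\sqrt{\frac{2V^\pm L}{N}}+\frac{14\Lambda L}{3(N-1)}. \tag{3}
$$

**Theorem 3 (Certificate).** *The interval $\widehat I_q$ is valid. For every $\mu$ and every $P\in\mathcal P(\mu)$,*

$$
\mathbb E\Bigl(|\widehat I_q|-\int q^2d\mu\Bigr)_+\le 8\Bigl(\frac{2ek}{n}\Bigr)^{r}\sqrt{\frac{M_qL}{N}},
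\qquad M_q=\int\prod_{i\le r}\Bigl(2+\frac w{w_i}\Bigr)^2d\mu .
$$

**Depth need not grow with $k$.** Suppose $1/K\le W\le K$, with $K>1$. Let $q$ be the degree-$r$ Chebyshev polynomial of $[1/K,K]$, normalized by $q(0)=1$. Then $q(W)^2\le4e^{-4r/K}$ and $M_q\le(2+K^2)^{2r}$. The expected length is therefore at most $\varepsilon\in(0,1)$ when

$$
n=2r=2\Bigl\lceil\frac K4\log\frac8\varepsilon\Bigr\rceil,\qquad
N\ge\frac{256L}{\varepsilon^2}\Bigl(\frac{2e(2+K^2)k}{n}\Bigr)^{n}.
$$

**Mean squared error alone.** Beyond the count-only horizon, two blocks are optimal if only the second moment of the error is controlled.

**Theorem 4 (Finite-sample rate).** *For $n\ge2$, $k\ge H$ and $0\le\varepsilon\le1$,*

$$
\sup_{\mu:\ \int(w-1)^2d\mu\le\varepsilon}\Delta(\mu)\ \asymp\ \min\Bigl\{1,\ \varepsilon+\frac{k}{n\sqrt N}\Bigr\},
$$

*with constants depending only on $\delta$. The choice $q(w)=1-w$ attains this rate. For $\varepsilon=0$, the statement holds for all $k>n$.*

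## 5 Calibration for Gaussian log-odds error

A logistic model with a normal random effect makes $\log W$ Gaussian. The lognormal law is a classical example of moment indeterminacy (Heyde, 1963). Here that indeterminacy puts an exact floor under the interval length.

**Theorem 5 (Gaussian error).** *Let $\log W$ be normal with variance $\sigma^2>0$. Then $\mu$ is not rigid, and*

$$
\lambda_r(\mu)=\prod_{j=1}^r\bigl(1-e^{-j\sigma^2}\bigr),\qquad 0\le r\le\infty .
$$

*If $k/H\to\infty$ and (1) holds, then $\Delta(\mu)\to\lambda_\infty(\mu)>0$.*

For $n\to\infty$, the limiting length thus passes through four regimes. It is zero for $k\ll H$, and equals $\lambda_\infty$ for $H\ll k=nN^{o(1)}$. It then climbs the staircase of Theorem 1, and equals one for $k\gg n\sqrt N$.

| $\sigma$ | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\lambda_\infty$ |
|---|---|---|---|---|
| 0.25 | .0606 | .00712 | .00122 | $3.7\times10^{-11}$ |
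| 0.5 | .221 | .0870 | .0459 | .00703 |
| 0.75 | .430 | .291 | .237 | .184 |
| 1 | .632 | .547 | .519 | .504 |

The floor is negligible for a precise predictor but rises quickly with $\sigma$. At $\sigma=1$, the worst-case interval far beyond $H$ covers at least half of $[0,1]$.

## 6 What an evaluation should report

Fix the predictor and the nodes on separate data, and report (3) next to any model-based forecast. A poor predictor then shows up as a wide interval, with no loss of coverage. Report the ratio $\log N/(2\log(k/n))$ as well, since it bounds the order $r$ that the design can support asymptotically.

Breadth is an expensive substitute for depth. Even with an exact predictor, a fixed small length requires at least a constant times $k^2/n$ total rollouts in the worst case. Sampling to depth $k$ needs only $O(k)$. The certificate is therefore most useful when depth is capped or shallow logs already exist.

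## 7 Limitations

The results concern additive error under conditionally iid rollouts. They do not recover tail exponents. The lower bounds are worst cases over $\mathcal P(\mu)$, so a particular benchmark may be easier. They do cover adaptive designs with at most $N$ tasks and $n$ rollouts per task, since these can be simulated from the full array.

We do not find the limiting length exactly at the transitions between regimes. For laws that are rigid but not determinate, Theorem 2 bounds the horizon without locating it. The constants in (3) are conservative, and we report no experiments.

## 8 Conclusion

Once tasks carry a difficulty score, more tasks can replace more rollouts with no assumption needed for coverage. The law of the score's error sets the terms of the exchange. Its Christoffel function gives the attainable precision. Its determinacy decides whether every subpolynomial extrapolation is possible, and its rigidity decides whether the horizon moves at all.

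## Appendix A: Proofs

### A.1 The certificate

**Bracketing.** Put $z=1-(1-p)^h$. Given $(S,p)$, the $A_i$ are iid Bernoulli$(z)$, and $f(z)=(1-p)^k$. Since $\kappa>2r$, we have $(-1)^jf^{(j)}\ge0$ on $[0,1)$ for $j\le2r+1$. Also $|f^{(j)}|\le\kappa^j$ for $j\le2r$. Hence $0\le c_j\le\kappa^j/j!$. Using $h\ge n/(4r)$,

$$
\sum_jc_j\le\Bigl(\frac{e\kappa}{2r}\Bigr)^{2r}\le\Lambda .
$$

The conditional means $Q^\pm(z)=\mathbb E[g^\pm\mid S,p]$ are Newton interpolants of $f$. With $\Pi(z)=\prod_{i\le2r}(z-x_i)\ge0$, their remainders are

$$
f(z)-Q^-(z)=f[x_1,\dots,x_{2r},z]\,\Pi(z)\ge0,
$$

$$
f(z)-Q^+(z)=f[x_1,\dots,x_{2r},0,z]\,z\,\Pi(z)\le0 .
$$

The inequalities extend to $z=1$ by continuity. Thus $\mathbb Eg^-\le R_P(k)\le\mathbb Eg^+$ for every $P$.

**Coverage.** We have $|g^\pm|\le\Lambda$. Theorem 4 of Maurer and Pontil (2009), rescaled to $[-\Lambda,\Lambda]$, says that each one-sided deviation of $\bar g^\pm$ from its mean exceeds $e^\pm$ with probability at most $\delta/2$. This proves validity.

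**Bracket width.** The numbers $b_j=c_j\prod_{i\le j}x_i$ are nonnegative and sum to $Q^+(0)=1$. Therefore

$$
Q^+(z)-Q^-(z)=b_{2r}\prod_{i\le r}(1-z/x_{2i})^2\le\prod_{i\le r}(1-z/x_{2i})^2. \tag{A1}
$$

The map $\zeta(w)=1-(1+Sw)^{-h}$ is increasing and concave, and $\zeta(0)=0$. So $z/x_{2i}=\zeta(W)/\zeta(w_i)$ lies between $1$ and $W/w_i$. The right side of (A1) is then at most $q(W)^2$, whatever the value of $S$.

**Variance.** We have $\mathbb E[(x_i-A_i)^2\mid S,p]\le x_i+z$. By Cauchy–Schwarz with weights $c_j$,

$$
\mathbb E[(g^\pm)^2\mid S,p]\le\Lambda\sum_jb_j\prod_{i\le j}(1+z/x_i)\le\Lambda\prod_{i\le r}(2+W/w_i)^2 .
$$

Let $u=\sqrt{\Lambda M_qL/N}$. The expected excess length is at most

$$
2\bigl(u/\sqrt L+\sqrt2\,u+7u^2/M_q\bigr).
$$

Since $L\ge\log40$ and $M_q\ge4$, this is at most $8u$ when $u\le1$. For $u>1$ the claim is trivial. This proves Theorem 3. ∎

### A.2 Hidden unsolvable tasks and the exchange law

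**Upper bound.** For $w>0$ and complex $\xi\ne0$, we have $|1-w/\xi|\ge\bigl|1-w/|\xi|\bigr|$. The infimum defining $\lambda_r$ may therefore be restricted to polynomials with positive zeros. If $\int q^2d\mu$ is finite, so is the moment of order $2\deg q$. Then $M_q$ is finite, and by continuity rational zeros suffice.

Enumerate the nonconstant polynomials with positive rational zeros and $q(0)=1$ as $q_1,q_2,\dots$. Intersect $[0,1]$ with the intervals $\widehat I_{q_j}$ at error levels $2^{-j}\delta$, over all $j\le N$ with $2\deg q_j\le n$. The result is valid. By Theorem 3, its length is at most $\lambda_r+o_P(1)$, uniformly over $\mathcal P(\mu)$, whenever $n\ge2r$ and $N(n/k)^{2r}\to\infty$.

**Two-point principle.** Suppose the sample laws under $P\in\mathcal P(\mu)$ and an arbitrary $P'$ are within $1/4$ in total variation. Under $P$, a valid interval then contains both targets with probability at least $3/4-2\delta>1/2$. Hence

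$$
\Delta(\mu)\ge|R_P(k)-R_{P'}(k)|. \tag{A2}
$$

To bound total variation, write $B_E(p)$ for the probability of an event $E\subseteq\{0,1\}^n$ on one task. This is a polynomial whose degree-$n$ Bernstein coefficients lie in $[0,1]$.

**Lemma 1.** *Let $0<a<\lambda_r(\mu)$. There are $M<\infty$ and a finitely supported measure $\rho$ on $[0,\infty)$, with at least $2r+2$ atoms, such that $\rho+a\delta_0$ and $\mu_M=\mu|_{(0,M]}$ have equal moments of orders $0,\dots,2r+1$.*

*Proof.* Since $\lambda_r>0$, some $\mu_{M_0}$ has more than $r$ support points. Thus $L^2(\mu_{M_0})$ gives a norm on polynomials of degree at most $r$. The minimizers defining $\lambda_r(\mu_M)$ are bounded in this norm for $M\ge M_0$. A convergent subsequence and Fatou's lemma give $\lambda_r(\mu_M)\uparrow\lambda_r(\mu)$. Fix $M\ge M_0$ with $\lambda_r(\mu_M)>a$.

Let $v(w)=(1,w,\dots,w^{2r+1})$, and let $\mathcal K$ be the convex cone generated by $\{v(w):w\ge0\}$. A nonzero polynomial $Q\ge0$ on $[0,\infty)$ of degree at most $2r+1$ has the classical representation $\sum q_i^2+w\sum t_i^2$, with $\deg q_i,\deg t_i\le r$. Consequently

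$$
\int Q\,d\mu_M-aQ(0)\ge\Bigl(1-\frac a{\lambda_r(\mu_M)}\Bigr)\sum_i\int q_i^2d\mu_M+\sum_i\int wt_i^2d\mu_M>0 .
$$

By separation, $\int v\,d\mu_M-av(0)$ is interior to $\mathcal K$. It therefore stays in $\mathcal K$ after we subtract small positive multiples of $2r+2$ distinct generators. This gives $\rho$. ∎

**Lemma 2.** *If $n\le2r+1$ or $N(n/k)^{2r+2}\to0$, then $\liminf\Delta(\mu)\ge\lambda_r(\mu)$. If $\lambda_r(\mu)>0$ and $N(n/k)^{2r+2}$ is bounded, then $\liminf\Delta(\mu)>0$.*

*Proof.* Assume $\lambda_r>0$, and take $a,M,\rho$ from Lemma 1. Fix $\tau>0$ and put $s=\tau/k$. Under $P$, let $S=s$ and $p=sW/(1+sW)$, with $W\sim\mu$.

As $s\to0$, the moments of $w/(1+sw)$ under $\mu_M$ converge to those of $w$. Solve a Vandermonde system for $2r+2$ of the weights of $\rho$. For small $s$, this gives positive measures $\rho_s\to\rho$ on the same atoms, such that $\rho_s+a\delta_0$ matches those moments through order $2r+1$.

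Define $P'$ by replacing the part $\{W\le M\}$ of $P$ with the image of $\rho_s+a\delta_0$ under $w\mapsto p=sw$. The exchanged parts have equal $p$-moments through order $2r+1$, and both are supported on $[0,O(s)]$.

Since $|B_E^{(j)}|\le(2n)^j$, Taylor's theorem bounds the total variation between the samples by

$$
O\bigl(\tau^{2r+2}N(n/k)^{2r+2}\bigr),
$$

with a constant independent of $\tau$. The distance is zero if $n\le2r+1$. The difference of the targets converges to

$$
\Gamma(\tau)=a+\int e^{-\tau w}d\rho-\int e^{-\tau w}d\mu_M,
$$

and $\liminf_{\tau\to\infty}\Gamma(\tau)\ge a$. For the first claim, apply (A2), then let $\tau\to\infty$ and $a\uparrow\lambda_r$.

For the second claim, note that $\Gamma$ is entire and not identically zero. So we can choose $\tau$ with $\Gamma(\tau)\ne0$ small enough that the distance is at most $1/4$. ∎

Lemma 2 and the upper bound prove Theorem 1.

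### A.3 Finite support and determinacy

If $\mu$ has $r$ support points, then $\lambda_r=0<\lambda_{r-1}$. The upper bound in A.2 gives sufficiency in Theorem 2(a). Lemma 2, applied with $r-1$ along subsequences, gives necessity.

For part (b) we use the classical equivalence between determinacy and $\lambda_\infty=0$. We include its proof.

Suppose all moments are finite and $\lambda_\infty>0$. Apply Lemma 1 with $r\to\infty$ and $a\uparrow\lambda_\infty$, adding back $\mu|_{(M,\infty)}$ each time. Tightness and uniform integrability give a limit law $\mu^*$ with

$$
\int w^jd\mu^*=\int w^jd\mu\ \text{ for all }j,\qquad \mu^*(\{0\})\ge\lambda_\infty. \tag{A3}
$$

So $\mu$ is not determinate. If instead some moment is infinite, polynomials of high degree are not square integrable. Then $\lambda_r$ is eventually a positive constant.

Conversely, suppose $\lambda_\infty=0$ and $\mu'$ has the same moments as $\mu$. The derivation of (A1) applies to $e^{-\tau w}$ on $[0,\infty)$, with doubled nodes $w_i$. It gives $|\int e^{-\tau w}d(\mu-\mu')|\le\lambda_r$ for all $r$ and $\tau>0$. Hence $\mu'=\mu$.

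Now let $\mu$ have infinite support, so that every $\lambda_r$ is positive.

- If (1) fails, Lemma 2 applies with some $r$ along a subsequence. So (1) is necessary.
- If (1) holds, the upper bound applies with every $r$. So $\limsup\Delta(\mu)\le\lambda_\infty$.
- If $\lambda_\infty>0$, take $n=2r+1$ and $N=\lceil e^k\rceil$. By Lemma 2, each $r$ admits $k\ge n^2$ with $\Delta(\mu)\ge\lambda_\infty/2$. As $r\to\infty$, these designs satisfy (1).

This proves Theorem 2(b). ∎

### A.4 Laws that are not rigid

Write $\operatorname{sinc}x=\sin x/x$.

**Lemma 3.** *There is an absolute constant $K_0$ with the following property. Let $\mu'$ be a law on $[0,\infty)$ with $\varphi_{\mu'}=\varphi_\mu$ on $(-\omega,\omega)$, and fix $\tau>0$. Whenever $K_0\tau H/k<\omega^2$, there are $P\in\mathcal P(\mu)$ and $P'$ whose one-task observation laws are within $1/(4N)$ in total variation. Uniformly over such designs, as $k\to\infty$,*

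$$
R_{P'}(k)-R_P(k)\to\int e^{-\tau w}d(\mu'-\mu).
$$

*Proof.* Put

$$
j=\lceil\log(4\pi N)\rceil,\qquad m=\min\{n,\lceil\sqrt{e^3nj}\rceil\},\qquad s=\tau/k .
$$

Choose $K_0$ so that $12m^2\le K_0H$ always holds. Then $2m\sqrt{3s}<\omega$.

*Matching $m$ moments.* Let $\psi(y)=(1+y)\operatorname{sinc}^2\sqrt{3y}$. The inequality $\sin^{-2}x\ge x^{-2}+1/3$ follows from the Laurent series for $0<x<\pi$, and is immediate for larger $x$. It shows that $0\le\psi\le1$. Hence

$$
d\mu''=\bigl(1-\psi(sw)^m\bigr)d\mu+\psi(sw)^md\mu'
$$

is a positive measure. Set $p=sw/(1+sw)$ and $x=\sqrt{3sw}$. For $0\le c\le m$,

$$
p^c(1-p)^{m-c}\psi(sw)^m=3^{-c}\sin^{2c}x\ \operatorname{sinc}^{2m-2c}x .
$$

As a function of $\sqrt w$, this is the cosine transform of a finite signed measure on $[0,2m\sqrt{3s}]$. It therefore integrates to zero against $\mu'-\mu$. So $\mu''$ has mass one and induces the same first $m$ moments of $p$ as $\mu$.

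Let $P$ and $P'$ have $S=s$, with $w$ drawn from $\mu$ and $\mu''$ respectively. If $m=n$, their observation laws coincide.

*Total variation when $m<n$.* Let $b(x)=B_E(\sin^2(x/2))$. For complex $x$,

$$
|b(x)|\le\bigl(|\sin(x/2)|^2+|\cos(x/2)|^2\bigr)^n=\cosh^n(\operatorname{Im}x).
$$

Cauchy's estimate with radius $\sqrt{j/n}$ gives $|b^{(j)}|\le(enj)^{j/2}$ on the real line.

Favard's theorem (DeVore and Lorentz, 1993, Chapter 7) approximates a $2\pi$-periodic function by a trigonometric polynomial of degree at most $m$, with uniform error at most $(\pi/2)\|b^{(j)}\|_\infty(m+1)^{-j}$. Here that error is at most $(\pi/2)e^{-j}$. The even part of the approximant is a polynomial in $p$ of degree at most $m$. So the two probabilities of $E$ differ by at most $\pi e^{-j}\le1/(4N)$.

*The targets.* Their difference is $\int(1+sw)^{-k}\psi(sw)^md(\mu'-\mu)$. We have $ms\le\omega\sqrt s\to0$ and $\psi(y)=1+O(y)$. Dominated convergence gives the limit, uniformly in $m$. ∎

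Suppose $\mu$ is not rigid, with witness $\mu'$, and $k/H$ is bounded below along a subsequence. Distinct laws have Laplace transforms that differ at arbitrarily small $\tau$. Lemma 3 and (A2) therefore keep $\Delta(\mu)$ away from zero.

If $k=o(H)$, the theorem of Zhang et al. quoted in Section 2 gives an estimator with worst-case expected error $\epsilon_N\to0$. By Markov's inequality, the interval of radius $\epsilon_N/\delta$ around it is valid. This proves the first half of Theorem 2(c).

**Krein's condition.** Under (2), there is an outer function $O$ in the Hardy space $H^1$ of the upper half-plane with $|O(u)|=f(|u|)/2$ and $O(-u)=\overline{O(u)}$. The function $e^{i\omega u}O(u)$ has spectrum in $[\omega,\infty)$. Adding its real part to $f(|u|)/2$ gives a different even density with the same Fourier transform on $(-\omega,\omega)$. Thus $\mu$ is not rigid.

### A.5 Rigid laws

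Let $\mathcal B_\omega\subset C[0,\infty]$ be the span of $1$ and the functions $\operatorname{sinc}(t\sqrt w)$, $0<t<\omega$. For a law $\nu$ on $[0,\infty]$ and $F\in C[0,\infty]$, the Hahn–Banach and Riesz theorems give

$$
\max\Bigl\{\int F\,d\nu':\ \nu'\text{ is a law agreeing with }\nu\text{ on }\mathcal B_\omega\Bigr\}
=\inf\Bigl\{\int G\,d\nu:\ G\in\mathcal B_\omega,\ G\ge F\Bigr\}. \tag{A4}
$$

Letting $t\to0$ shows that $\nu'$ and $\nu$ have equal mass at infinity. Differentiating $t\operatorname{sinc}(t\sqrt w)$ in $t$ shows that their finite parts have the same $\varphi$ on $(-\omega,\omega)$.

So $\delta_0$, $\delta_\infty$ and every rigid law are determined by $\mathcal B_\omega$. For each of these laws, (A4) brackets any continuous function between elements of $\mathcal B_\omega$ with arbitrarily small mean gap.

Now let $\mu$ be rigid and $k\le KH$. Put $\omega=1/(4\sqrt K)$, $y=p/(1-p)$ and $v=ky$.

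**Step 1: realizing $\mathcal B_\omega$ by statistics.** Let $D=\lfloor\min\{n,\log N\}/4\rfloor$ and $a=8D/n$. Then $D\to\infty$, because $k/n\to\infty$. For $d\le D$, define the polynomial

$$
U_d(z)=\frac{1+2\sum_{j=1}^dT_j(1-2z)}{2d+1},\qquad\text{so that}\qquad U_d(\sin^2\theta)=\frac{\sin((2d+1)\theta)}{(2d+1)\sin\theta}.
$$

Here $T_j$ is the Chebyshev polynomial. The coefficients of $U_d$ are at most $T_d(3)\le6^D$ in absolute value.

The probability of exactly $c$ successes is $\binom nc y^c(1+y)^{-n}$, and $\binom nca^c\ge1$ for $c\le D$. Hence $(1+y)^{-n}U_d(y/a)$ is the mean of a statistic bounded by $6^D\le N^{0.45}$.

For $0<t<\omega$, take $d=\lfloor t\sqrt{ka}/2\rfloor$. Eventually $k/n\le8KD$, so $d\le D$. We compare the mean with $\operatorname{sinc}(t\sqrt v)$.

- On bounded sets of $v$, it converges uniformly to that function, since $ny\to0$ and $ka\to\infty$.
- For $y\le a$, its absolute value is $O(1/(t\sqrt v))$.
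- For $y\ge a$, its absolute value is at most $(1+y)^{-n}(4y/a)^D\le2^{-D}$, by Bernoulli's inequality.

The convergence is therefore uniform over $v\in[0,\infty]$, and over $t$ in compact subsets of $(0,\omega)$.

**Step 2: choosing brackets from the score.** Fix $\eta>0$ and write $\tau=kS$, so that $v=\tau W$.

Choose a bracket of $e^{-v}$ in $\mathcal B_\omega$ with gap below $\eta$ at zero, and another with gap below $\eta$ at infinity. Use them for $\tau\le\tau_-$ and $\tau\ge\tau_+$ respectively. By dominated convergence, we can fix $\tau_\pm$ so that on each range $\mathbb E\sup_\tau\text{gap}(\tau W)<\eta$.

Cover $[\tau_-,\tau_+]$ by $J$ intervals $[\tau_i,(1+\eta)\tau_i]$. On the $i$th interval, $e^{-\tau_iw}-\eta\le e^{-\tau w}\le e^{-\tau_iw}$. By rigidity, $e^{-\tau_iw}$ has a bracket $G_i^\pm\in\mathcal B_{\omega\sqrt{\tau_-}/2}$ with $\mu$-mean gap below $\eta/J$. Use $G_i^-(v/\tau)-\eta$ and $G_i^+(v/\tau)$.

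The total mean gap is at most $4\eta$ under any dependence between $S$ and $W$. The brackets have boundedly many terms, bounded coefficients, and frequencies in a compact subset of $(0,\omega)$.

**Step 3: the interval.** Realize these brackets by Step 1. Since $(1-p)^k=(1+v/k)^{-k}\to e^{-v}$ uniformly, a deterministic $o(1)$ shift makes the conditional means bracket $(1-p)^k$ for every $(S,p)$. The statistics are $O(N^{0.45})$. Hoeffding's inequality then gives a valid interval of length at most $4\eta+o_P(1)$, uniformly over $\mathcal P(\mu)$. As $\eta$ is arbitrary, Theorem 2(c) follows. ∎

### A.6 Gaussian error

Rescale so that $\log W$ has mean zero, and put $t=e^{-\sigma^2}$. Then $\mathbb EW^i=t^{-i^2/2}$.

**The product formula.** Define $q(w)=\sum_la_lw^l$ by $\sum_la_lt^{-l^2/2}x^l=\prod_{j\le r}(1-t^jx)$. Then $q(0)=1$ and

$$
\mathbb E[W^iq(W)]=t^{-i^2/2}\prod_{j=1}^r(1-t^{j-i}).
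$$

This vanishes for $i=1,\dots,r$. So $q$ is the minimizer, and $\lambda_r=\mathbb Eq(W)=\prod_{j\le r}(1-t^j)$.

The next lemma adapts a dilation argument from the theory of weighted approximation; compare Levinson and McKean (1964).

**Lemma 4.** *For each $\eta>0$ there is $\omega>0$ such that $\int G\,d\mu\ge\lambda_\infty-\eta$ for all $G\in\mathcal B_\omega$ with $G\ge0$ and $G(0)\ge1$.*

*Proof.* Otherwise there are $\omega_l\to0$ and nonnegative $G_l\in\mathcal B_{\omega_l}$ with $G_l(0)=1$ and $\int G_l\,d\mu<\lambda_\infty-\eta$. The function $F_l(z)=G_l(z^2)$ is even and entire, and is bounded by a multiple of $e^{\omega_l|\operatorname{Im}z|}$. Put $U=\sqrt W$, so that $\log U$ has density proportional to $e^{-2x^2/\sigma^2}$.

On the strip $0\le\operatorname{Im}\xi\le\pi$, the function

$$
\Phi(\xi)=F_l(e^\xi)\exp\bigl(i\omega_le^\xi-2\xi^2/\sigma^2\bigr)
$$

is analytic and has Gaussian decay. By subharmonicity, $\int|\Phi(x+i\theta)|\,dx$ is convex in $\theta$. It is thus bounded by the larger of its values at $0$ and $\pi$. Let $A_l(u)$ be the mean of $|F_l|$ on the circle of radius $u$. Averaging over $\theta$ gives

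$$
\mathbb E\bigl[A_l(U)e^{-\omega_lU}\bigr]\le e^{2\pi^2/\sigma^2}\,\mathbb EF_l(U)\le e^{2\pi^2/\sigma^2}.
$$

Each $A_l$ is nondecreasing and $U$ is unbounded, so the $F_l$ are locally uniformly bounded. A subsequence converges to an even entire function $F(u)=\sum_j\alpha_ju^{2j}$. This limit is nonnegative on the real line and has $F(0)=1$. If $A$ denotes its circle mean, Fatou's lemma gives

$$
\mathbb EA(U)<\infty,\qquad \mathbb EF(U)\le\lambda_\infty-\eta .
$$

Cauchy's formula gives $|\alpha_j|u^{2j}\le A(u)$. Hence $\sum_j|\alpha_j|\beta^{2j}\,\mathbb EW^j<\infty$ for $0<\beta<1$. We may therefore integrate term by term against both $\mu$ and the law $\mu^*$ of (A3):

$$
\mathbb EF(\beta U)=\int F(\beta\sqrt w)\,d\mu^*(w)\ge\lambda_\infty .
$$

On $[1,\infty)$, the density of $\beta U$ is at most that of $U$. On $[0,1]$, $F$ is bounded. Letting $\beta\uparrow1$ gives $\mathbb EF(U)\ge\lambda_\infty$, a contradiction. ∎

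Fix $\eta<\lambda_\infty/2$, and choose $\tau$ with $\int e^{-\tau w}d\mu<\eta$. By Lemma 4 and (A4), some law $\mu'$ has $\varphi_{\mu'}=\varphi_\mu$ near zero and $\int e^{-\tau w}d\mu'\ge\lambda_\infty-\eta$. In particular, $\mu$ is not rigid.

If $k/H\to\infty$, Lemma 3 and (A2) give $\liminf\Delta(\mu)\ge\lambda_\infty-2\eta$. Under (1), Appendix A.3 gives $\limsup\Delta(\mu)\le\lambda_\infty$. This proves Theorem 5. ∎

### A.7 The finite-sample rate

For $q(w)=1-w$, we have $\int q^2d\mu\le\varepsilon$ and $M_q\le16$. Theorem 3 and Markov's inequality give the upper bound in Theorem 4.

**The term $k/(n\sqrt N)$.** Under $P$, let $p=1/k$, with an exact score. Under $P'$, keep the score and move mass $\theta/2$ to each of $p=0$ and $p=2/k$. The targets differ by at least $\theta(1/2-1/e)$. Expanding the one-task likelihood ratio in products of centered outcomes gives

$$
\chi^2=\theta^2\sum_{j\ge2,\ j\text{ even}}\binom nj(k-1)^{-j}\le4\theta^2n^2/k^2 .
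$$

Take $\theta=\min\{1,k/(6n\sqrt N)\}$. Pinsker's inequality bounds the total variation between the samples by $1/4$, so (A2) applies. This argument holds for all $k>n$.

**The term $\varepsilon$.** Let $\mu_0$ be the standard lognormal law. By Theorem 5 and Lemma 3, there are absolute constants $c,k_0>0$ with the following property. Whenever $k\ge\max\{H,k_0\}$, some $P\in\mathcal P(\mu_0)$ and some $P'$ have target gap at least $c$ and one-task distance at most $1/(4N)$.

For the finitely many pairs $n<k<k_0$, take $S=1$. The law of $p$ has full support, so its moment vector is interior. Theorem 1 of Singh and Singh (2026) then supplies another mixing law with the same count law and a different target. After decreasing $c$, the property holds for all $k\ge H$.

Mix each of $P$ and $P'$, with weight $\theta=\varepsilon/\int(w-1)^2d\mu_0\le1$, with the exactly predicted task $(S,p)=(1,1/2)$. The first mixture has $\mathbb E(W-1)^2=\varepsilon$. Total variation does not increase, and the target gap is at least $c\theta$. Applying (A2) and taking the larger of the two lower bounds proves Theorem 4. ∎
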